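# A Short Proof of the Polarization of the Rényi Information Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Haghighatshoar and Abbe proved that the Hadamard transform of an i.i.d. discrete-continuous source has conditional Rényi information dimensions (RIDs) that obey the recursion of the binary erasure channel, and therefore polarize to 0 and 1. This paper gives a short, self-contained proof. Revealing one bit per sample changes no RID and makes every conditional law in the recursion purely discrete or purely continuous. The theorem then reduces to a three-line table for the sum and difference of two independent variables. The only regularity assumption is that the integer part of the source has finite entropy. The same argument proves the multi terminal theorem for linear combinations of independent discrete-continuous variables.**

***Index Terms*—Rényi information dimension, Polarization, Hadamard matrices, Erasure process.**

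## I. Introduction

### A. Polarization over the reals

For a memoryless discrete-continuous source, the Rényi information dimension (RID) [1] is the optimal rate of almost lossless linear compression [2]. In analogy with polarization over finite fields [3], [4], Haghighatshoar and Abbe [5, Theorems 3 and 4], [6] showed that the Hadamard transform concentrates the RID of such a source on an explicit set of coordinates. Each step of the transform splits a conditional RID $e$ into $2e-e^2$ and $e^2$, as for the binary erasure channel (BEC).

The proof in [5], [6] first expresses the joint and conditional RIDs of random vectors as expected ranks of random submatrices. It derives a chain rule and linear invariance from these formulas. It then obtains $2e-e^2$ from a rank computation and $e^2$ from the chain rule. Abbe and Wigderson [7] give an elementary treatment of the analogous rank recursion over any field, which concerns the algebraic half of this argument. Li, Mahdavifar and Kang [8] independently found the BEC recursion for channels with sparse Gaussian noise, treating the noise as an erasure and listing the four noise patterns of one step.

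The closest approach to ours is that of Yuan *et al.* [9]. They follow scalar conditional laws along the polarization tree and write the conditional RID as the average weight of the continuous part [9, Proposition 2.1]. They also analyze how a mixture evolves under one step [9, Section V]. This route avoids ranks, but it has to determine the law of a difference given a sum, which is a mixture whose weights depend on the observed sum.

This paper removes both the ranks and the mixtures. We reveal which samples were drawn from the continuous part, and keep these $N$ bits in the conditioning throughout the recursion. Each conditional law is then purely discrete or purely continuous, and we only need to record which. The bits are discarded at the end, because $N/\log q\to0$ as the quantization step $1/q$ shrinks. No vector RID, chain rule for the RID, or formula for mixture weights is needed.

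Conditioning on these bits is an idea of [5], where it is used to prove the rank formula. Our induction is modeled on Arıkan's observation that the polar transform maps erasure channels to erasure channels [3]; see [10] for erasure distributions on groups. Lemma 1 below is a conditional form of Rényi's theorem, close to [9, Proposition 2.1], and we prove it in full. Our contribution is to observe that the property of being purely discrete or purely continuous survives the Hadamard step, and that this suffices. We treat only the polarization theorems of [5], not their applications to compression.

### B. Notations and preliminaries

Logarithms are in base 2. We write $[N]=\{1,\dots,N\}$ and $X_1^i=(X_1,\dots,X_i)$, which is empty for $i=0$. For an integer $q\ge2$, let $[x]_q=\lfloor qx\rfloor/q$. For $N=2^n$, the Hadamard matrix is
$$H_N=\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes n}.$$

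A law is *discrete* if it is carried by a countable set, and *continuous* if it has a Lebesgue density. A law on $\mathbb R$ is *nonsingular* if it is a mixture of these two kinds. A nonsingular variable can thus be realized as
$$X=\Theta U+(1-\Theta)V, \tag{1}$$
where $U$ is continuous, $V$ is discrete, $\Theta\in\{0,1\}$, and the three are independent.

We condition only on finite-dimensional random vectors. Regular conditional laws therefore exist, and conditioning on $Y$ and then on $S$ is the same as conditioning on $(Y,S)$. Statements about conditional laws are meant almost surely. The discrete laws and the continuous laws form measurable sets of laws [11], so it makes sense to ask for the probability that a conditional law is of either kind.

## II. Rényi information dimension

For a real random variable $X$ and a random vector $Y$, the conditional RID is
$$d(X|Y)=\lim_{q\to\infty}\frac{H([X]_q|Y)}{\log q},$$
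when the limit exists. Taking $Y$ constant gives $d(X)$.

**Definition 1.** We call $(X|Y)$ an *erasure pair with parameter $e$* if the conditional law of $X$ given $Y$ is continuous with probability $e$ and discrete with probability $1-e$.

For example, in (1), $(X|\Theta)$ is an erasure pair with parameter $\mathbb P(\Theta=1)$. We need two properties of such pairs. The first identifies the parameter with the RID, even when a finite part of the conditioning is forgotten.

**Lemma 1.** *Suppose that $H(\lfloor X\rfloor)<\infty$, that $\Theta$ takes finitely many values, and that $(X|Y,\Theta)$ is an erasure pair with parameter $e$. Then $d(X|Y)$ exists and equals $e$.*

The second says that erasure pairs are closed under one Hadamard step. Table I summarizes the reason.

**Lemma 2.** *Let $(X|Y)$ be an erasure pair with parameter $e$, and let $(X',Y')$ be an independent copy of $(X,Y)$. Then*
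$$(X+X'\,|\,Y,Y')\quad\text{and}\quad(X-X'\,|\,X+X',Y,Y')$$
*are erasure pairs with parameters $2e-e^2$ and $e^2$ respectively.*

| Independent $X$, $X'$ | $X+X'$ | $X-X'$ given $X+X'$ |
|---|---|---|
| both discrete | discrete | discrete |
| one of each kind | continuous | discrete |
| both continuous | continuous | continuous |

TABLE I: One Hadamard step

## III. Main results

The two theorems below are Theorems 3 and 4 of [5], under a weaker regularity assumption. They are proved in Section IV.

### A. Single terminal polarization

**Definition 2.** For $\alpha\in[0,1]$, set $e_0(1)=\alpha$ and, for $i\in[2^n]$,
$$e_{n+1}(2i-1)=2e_n(i)-e_n(i)^2,\qquad e_{n+1}(2i)=e_n(i)^2.$$
Let $i_0=1$, and let $i_{n+1}$ be $2i_n-1$ or $2i_n$ according to independent fair signs $+$ or $-$. Then $e_n=e_n(i_n)$ is the *erasure process with initial value $\alpha$*.

Other arrays indexed by $i\in[2^n]$ are regarded as processes by evaluating them at the same index $i_n$, which is uniform on $[2^n]$.

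**Theorem 1** (Single terminal RID polarization)**.** *Let $X_1,X_2,\dots$ be i.i.d. copies of a nonsingular variable $X$ with $H(\lfloor X\rfloor)<\infty$. For $N=2^n$, let $Z_1^N=H_NX_1^N$. Then*
$$I_n(i)=d(Z_i|Z_1^{i-1}),\qquad i\in[N],$$
*exists and equals $e_n(i)$ with $\alpha=d(X)$. The process $I_n$ converges almost surely to a limit $I_\infty\in\{0,1\}$, and $\mathbb P(I_\infty=1)=d(X)$.*

**Remark 1.** Finite second moments are assumed throughout [5]. They imply our hypothesis, since comparison with the distribution $2^{-|k|}/3$ on $\mathbb Z$ gives $H(\lfloor X\rfloor)\le\log3+\mathbb E|\lfloor X\rfloor|$. The hypothesis cannot be dropped, because $H([X]_q)\ge H(\lfloor X\rfloor)$. We require neither a finite entropy for $V$ nor a finite differential entropy for $U$.

**Remark 2.** Since $I_n$ equals the erasure process, known rates for that process apply to it. For example, [12] gives $\mathbb P(I_n\le2^{-N^\beta})\to1-d(X)$ for every $0<\beta<\frac12$.

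### B. Multi terminal polarization

Following [5], let $\mathcal L$ be the class of random vectors $M\xi$, where $M$ is a real matrix and $\xi$ has finitely many independent nonsingular components.

**Theorem 2** (Multi terminal RID polarization)**.** *Let $(X_j,Y_j)$, $j\ge1$, be i.i.d. copies of a two-dimensional vector $(X,Y)\in\mathcal L$ with $H(\lfloor X\rfloor),H(\lfloor Y\rfloor)<\infty$. For $N=2^n$, let $Z_1^N=H_NX_1^N$ and $W_1^N=H_NY_1^N$. Then*
$$I_n(i)=d(Z_i|Z_1^{i-1}),\qquad J_n(i)=d(W_i|W_1^{i-1},Z_1^N)$$
*exist and form the erasure processes with initial values $d(X)$ and $d(Y|X)$. Both converge almost surely to limits in $\{0,1\}$.*

## IV. Proof techniques

Subsection IV-A proves the two lemmas, and Subsection IV-B deduces Theorem 1. Subsection IV-C is needed only for Theorem 2.

### A. Rényi information dimension

**Proof of Lemma 1:** Let $F=X-\lfloor X\rfloor$. Knowing $[X]_q$ is the same as knowing $\lfloor X\rfloor$ and $[F]_q$, so
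$$0\le H([X]_q|Y)-H([F]_q|Y,\Theta)\le H(\lfloor X\rfloor)+H(\Theta).$$
The right side is finite and does not depend on $q$. It therefore suffices to show that $H([F]_q|Y,\Theta)/\log q\to e$.

This ratio is the average of $H([F]_q|Y=y,\Theta=\theta)/\log q$, which lies in $[0,1]$ because $[F]_q$ takes at most $q$ values. Taking fractional parts preserves both discreteness and continuity. By bounded convergence, it remains to check that a variable $F\in[0,1)$ has RID 0 if it is discrete and RID 1 if it is continuous. Fix $0<\epsilon<1$.

If $F$ is discrete, choose a finite set $K$ with $\mathbb P(F\notin K)\le\epsilon$. Revealing whether $F\in K$ gives
$$H([F]_q)\le1+\log|K|+\epsilon\log q.$$

If $F$ has a density $f$, choose $c$ so that the event $\{f(F)\le c\}$ has probability $p\ge1-\epsilon$. Given this event, each value of $[F]_q$ has probability at most $c/(pq)$. Since conditioning reduces entropy,
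$$H([F]_q)\ge p\log(pq/c).$$

In both cases, divide by $\log q$, let $q\to\infty$, and then let $\epsilon\to0$. ∎

**Proof of Lemma 2:** Condition on the value of $(Y,Y')$. Then $X$ and $X'$ are independent, and each is discrete or continuous. Put $S=X+X'$ and $D=X-X'$.

If both are discrete, so is $S$. If at least one is continuous, so is $S$, because a convolution with a density has a density. The latter case has probability $1-(1-e)^2=2e-e^2$.

Now condition also on $S=s$. If $X$ is carried by a countable set $K$, then $D=2X-s$ is carried by the countable set $2K-s$. If $X'$ is discrete, the same argument applies to $D=s-2X'$. If both are continuous, then $(S,D)$ has a joint density $g$, being an invertible linear image of $(X,X')$. Given $S=s$, the variable $D$ then has a density proportional to $g(s,\cdot)$. This last case has probability $e^2$. ∎

### B. Polarization of the RID

Iterating Lemma 2 gives the following.

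**Lemma 3.** *Let $(X_j,T_j)$, $j\ge1$, be i.i.d., with $(X_1|T_1)$ an erasure pair with parameter $\alpha$. Let $N=2^n$ and $Z_1^N=H_NX_1^N$. Then, for each $i\in[N]$, $(Z_i|Z_1^{i-1},T_1^N)$ is an erasure pair with parameter $e_n(i)$.*

*Proof:* The case $n=0$ is the hypothesis. To pass from $N$ to $2N$, let $A$ and $A'$ be the transforms by $H_N$ of the odd and the even samples of $X_1^{2N}$. Since $H_{2N}=H_N\otimes H_2$, the transform of $X_1^{2N}$ satisfies
$$Z_{2i-1}=A_i+A_i',\qquad Z_{2i}=A_i-A_i'.$$
Let $R=(A_1^{i-1},T_1,T_3,\dots,T_{2N-1})$, and define $R'$ likewise from the even samples. Then $(A_i',R')$ is an independent copy of $(A_i,R)$, and knowing $(R,R')$ is the same as knowing $(Z_1^{2i-2},T_1^{2N})$. By induction, $(A_i|R)$ is an erasure pair with parameter $e_n(i)$. Lemma 2 now gives the claim for the indices $2i-1$ and $2i$. ∎

**Proof of Theorem 1:** Realize the $X_j$ independently as in (1), and put $\alpha=\mathbb P(\Theta_1=1)$. By Lemma 3 with $T_j=\Theta_j$, the pair $(Z_i|Z_1^{i-1},\Theta_1^N)$ is an erasure pair with parameter $e_n(i)$.

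The variable $Z_i$ differs by less than $N$ from a signed sum of the $\lfloor X_j\rfloor$, so
$$H(\lfloor Z_i\rfloor)\le NH(\lfloor X\rfloor)+\log(2N)<\infty. \tag{2}$$
Lemma 1 therefore gives $d(Z_i|Z_1^{i-1})=e_n(i)$. The case $n=0$ shows that $\alpha=d(X)$.

Convergence follows by the argument of [3]. We have $e_{n+1}=e_n\pm e_n(1-e_n)$ with a fair sign, so $e_n$ is a martingale in $[0,1]$. It converges almost surely to a limit with mean $\alpha$. Its increments must tend to zero, which forces the limit to be 0 or 1. ∎

### C. Multi terminal polarization

It only remains to find an erasure pair from which to start the recursion.

**Lemma 4.** *Let $X=M\xi$ be a vector and $Y=b\xi$ a scalar, where $\xi$ has independent nonsingular components, realized independently as in (1). Let $\Theta$ be the vector of their binary labels. Then $(Y|X,\Theta)$ is an erasure pair.*

*Proof:* Condition on a value of $\Theta$. Then
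$$X=M'U+D,\qquad Y=b'U+D',$$
where the vector $U$ of continuous components has a joint density, and $(D,D')$ is discrete and independent of $U$.

Suppose that $b'=\lambda M'$ for some row vector $\lambda$; this includes the case where $U$ is empty. Then $Y-\lambda X=D'-\lambda D$ takes countably many values, so $Y$ is discrete given $X$.

Otherwise, complete $b'$ to an invertible matrix whose remaining rows, denoted by $G$, have the rows of $M'$ in their span. The vector $(b'U,GU)$ has a joint density, so $Y$ is continuous given $(GU,D,D')$. Since $X$ is a function of $(GU,D,D')$, the law of $Y$ given $X$ is an average of continuous laws, and is therefore continuous. ∎

**Proof of Theorem 2:** Lemma 4 with $M=0$ shows that every scalar in $\mathcal L$ is nonsingular. Theorem 1 thus gives the claim for $I_n$.

Let $\Theta_j$ be the label vector of the $j$-th sample. By Lemma 4, $(Y_j|X_j,\Theta_j)$ is an erasure pair, and by Lemma 1 its parameter is $\alpha=d(Y|X)$. Apply Lemma 3 to the $Y_j$ with $T_j=(X_j,\Theta_j)$. It shows that $(W_i|W_1^{i-1},X_1^N,\Theta_1^N)$ is an erasure pair with parameter $e_n(i)$.

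As in (2), $H(\lfloor W_i\rfloor)<\infty$. Since $H_N$ is invertible, Lemma 1 gives
$$J_n(i)=d(W_i|W_1^{i-1},X_1^N)=e_n(i).$$
The convergence of this process was shown in the proof of Theorem 1. ∎

**Remark 3.** Lemma 4 allows $X$ to be a vector. The same proof therefore covers any finite number of terminals forming a vector in $\mathcal L$, provided their integer parts have finite entropy. Each terminal is conditioned on the preceding ones, as in [5, Remark 5].
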